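# Minimax estimation of integrated volatility when infinite variation jumps have irregular signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jacod and Todorov estimate the integrated volatility of an Itô semimartingale at the rate $\sqrt n$ from $n$ equidistant observations, although the jumps have infinite variation. Their structural hypothesis, a stable-like expansion of the spot Lévy tails, concerns only the absolute values of the jumps. We ask what the signs can do.

Suppose that the absolute values are exactly those of a stable process with known index $\beta\in(1,2)$, that drift and volatility are bounded, and that the volatility is $1/2$-Hölder in mean square. If the probability of an upward jump is an arbitrary predictable function of time and jump size, the minimax error has exact order $n^{-(4-\beta)/(4+2\beta)}$, and no estimator is $\sqrt n$-consistent for every such process. If the characteristics are deterministic, the order is $n^{-1/2}\vee n^{-(4-\beta)/(3\beta)}$, which is parametric exactly when $\beta\le 8/5$.

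More generally, we find the minimax rate for a bounded number of unknown activity indices and every Hölder exponent in $[0,1/2]$ of the skewness. Strictly above the critical regularity, an estimator which does not use this exponent is variance efficient.

*AMS subject classifications:* 62M09, 62C20, 60G51, 60F05.

*Keywords:* Integrated Volatility, Itô Semimartingale, Jump Activity, Minimax Rate, Skewness, Stable Process.

## 1 Introduction

We consider a one-dimensional Itô semimartingale $X$ with volatility $\sigma$, observed without noise at the times $i\Delta$, where $\Delta=1/n$ and $0\le i\le n$. The quantity of interest is the integrated volatility $C=\int_0^1\sigma_t^2\,dt$.

When the jumps are not summable, $C$ cannot be estimated at the rate $\sqrt n$ without structural information on them. In [7], Jacod and Todorov reach this rate when the intensity of jumps with absolute value larger than $x$ is a finite sum $\sum_m a_t^m x^{-\beta_m}$, up to a remainder of finite variation type. This hypothesis says nothing about the signs of the jumps. The signs are restricted only by a mean-square Hölder condition of order $1/2$ on the jump coefficient, which appears in [7] among the regularity conditions.

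This suggests two questions. Is the tail expansion enough by itself? If not, how regular must the skewness of the jumps be, and what is the best rate when it is less regular?

The first answer is negative, even when the absolute values of the jumps are those of a completely known $\beta$-stable process and $\sigma$ is constant. The table gives the minimax error $n^{-\gamma}$, up to constants, in that case. Precise definitions are in Section 2.

| Skewness of the jumps | $\gamma$ | $\gamma=1/2$ if and only if |
|---|---|---|
| predictable, otherwise arbitrary | $\frac{4-\beta}{4+2\beta}$ | never |
| predictable, $H$-Hölder in mean square | $\frac12\wedge\frac{(1+2H)(4-\beta)}{4+2\beta}$ | $H\ge\frac{\beta-1}{4-\beta}$ |
| deterministic, otherwise arbitrary | $\frac12\wedge\frac{4-\beta}{3\beta}$ | $\beta\le\frac85$ |

The critical exponent in the second line increases to $1/2$ as $\beta\to2$. So $1/2$ is the smallest Hölder exponent of the skewness which suffices for all indices. The table is a special case of a formula which allows stochastic volatility and intensities (bounded and $1/2$-Hölder in mean square), several unknown indices, and a remainder in the tail. We also show that the loss is not only a matter of uniformity: when $\gamma<1/2$, every sequence of estimators fails to be $\sqrt n$-consistent for some fixed process.

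The first line can be explained as follows. Suppose that a rise of the Brownian part within a sampling interval makes downward jumps of size about $h$ more likely, and that a fall does the opposite. The compensator of these jumps is then a trend-following drift of order $h^{1-\beta}$, which adds $\sqrt\Delta\,h^{1-\beta}$ to the apparent value of $C$. Its only other trace is that the roughly $h^{-\beta}$ increments containing such a jump shrink by a relative amount $\sqrt\Delta/h$. This cannot be detected if $h^{-\beta}\Delta/h^2$ is small, which leads to $h\asymp\Delta^{1/(2+\beta)}$.

Our lower bounds make this picture exact: outside a negligible event, the increments have the law of those of a symmetric Lévy process with another volatility. The matching estimators use symmetrized characteristic functions, as in [6, 7], but at polynomially lower frequencies.

Section 2 gives the setting and reviews earlier work. Section 3 introduces initial estimators and their expansion. Section 4 contains the de-biased estimators and the lower bounds. All proofs are in Section 5.

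## 2 Setting and earlier work

### 2.1 The general setting

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, let $X$ be an Itô semimartingale with continuous martingale part $X^c=\int\sigma\,dW$. Its predictable spot characteristics are the drift $b_t$ (for the truncation function $x1_{\{|x|\le1\}}$), the variance $c_t=\sigma_t^2$, and the Lévy measure $F_t$. We write
$$\overline F_t(x)=F_t(\{y:|y|>x\}),\qquad \Delta_iX=X_{i\Delta}-X_{(i-1)\Delta},$$
and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$.

Fix $\beta\in(1,2)$, $r\in[0,1)$, $\Gamma\ge1$ and an integer $M\ge1$, and put
$$\rho=r\vee\frac\beta2<1.$$
Our first assumption is a bounded counterpart of the tail hypothesis of [7]. It needs neither a lattice condition on the indices nor a lower bound on $c$.

**Assumption (A):** *There are numbers $\beta_1,\dots,\beta_M\in(0,\beta]$ and nonnegative predictable processes $a^1,\dots,a^M$ such that, for $s,t\in[0,1]$ and $x\in(0,1]$,*
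$$|b_t|,\ c_t,\ a_t^m\le\Gamma,\qquad \|c_t-c_s\|_2,\ \|a^m_t-a^m_s\|_2\le\Gamma|t-s|^{1/2},\tag{2.1}$$
$$\Big|\overline F_t(x)-\sum_{m=1}^M a_t^m x^{-\beta_m}\Big|\le\Gamma x^{-r}.\tag{2.2}$$

### 2.2 Some known results

If the jump activity is below $1$, truncated realized variance and suitable multipower variations converge at the rate $\sqrt n$; see [1, 4, 10]. The former has the asymptotic variance $2\int_0^1c_t^2dt$ of the continuous case, and we call an estimator with this variance efficient.

If one only knows a bound on $\int(|x|^\beta\wedge1)F_t(dx)$, Jacod and Reiss [5] proved the lower bound $(n\log n)^{-(2-\beta)/2}$, using two Lévy processes. Liu [9] recently raised it to $n^{-(2-\beta)/2}$, using a compensator which reacts to the price within a sampling interval. That device is the closest precedent for our first construction. In [5] and [9], however, the tails $\overline F_t$ are free, and these bounds do not apply under (2.2).

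For stable-like jumps, the rate $\sqrt n$ was obtained in [6] for one index, with efficiency if the jumps are symmetric or $\beta<3/2$. It was extended in [7] to several indices on a lattice. Mies [11] obtained efficiency for Lévy processes with several indices. Boniece, Figueroa-López and Han [3] obtained it for semimartingales with asymmetric jumps of index $\beta<8/5$.

In all these papers the jump coefficient is constant or at least $1/2$-Hölder in mean square. We are not aware of an earlier lower bound showing that the signs of the jumps affect the rate.

### 2.3 Additional assumptions

Write the spot characteristic exponent of $X$ as $\Psi_t(u)=R_t(u)-\mathrm iS_t(u)$, where
$$R_t(u)=\frac{c_tu^2}2+\int(1-\cos ux)F_t(dx),\qquad S_t(u)=ub_t+\int\big(\sin ux-ux1_{\{|x|\le1\}}\big)F_t(dx).$$
The function $R_t$ depends on the jumps only through $\overline F_t$. We call $S_t$ the *skewness*. For $0\le H\le H'\le1/2$, consider the following condition.

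**Assumption (S):** *For $u\ge1$ and $0\le s\le t\le1$,*
$$\|S_t(u)-S_s(u)\|_2\le\Gamma\big((t-s)^Hu^\beta+u^r\big),\tag{2.3}$$
$$\|S_t(u)-\mathbb E(S_t(u)\mid\mathcal F_s)\|_2\le\Gamma\big((t-s)^{H'}u^\beta+u^r\big).\tag{2.4}$$
*Condition (2.3) is omitted if $H=0$, and (2.4) is omitted if $H'=0$.*

We denote by $\mathcal S(H,H')$ the class of all processes, on any filtered space, which satisfy (A) and (S). Thus $H$ measures how fast the skewness moves, and $H'$ how well it can be forecast. If $H=H'$, then (2.4) follows from (2.3). A related continuity condition, on the whole jump exponent, is used in [9].

**Remark 1.** The class $\mathcal S(0,0)$ is defined by (A) alone. Under (A), processes with independent increments belong to $\mathcal S(0,1/2)$, and Lévy processes to $\mathcal S(1/2,1/2)$.

In [7] the compensated jumps have a coefficient $\delta(t,z)$ with $|\delta|\le J$, and $\delta(t,z)/J(z)$ is $1/2$-Hölder in mean square. Take $\beta$ with $\int J^\beta d\lambda<\infty$, where $\lambda$ is the Poisson intensity. The derivative of $x\mapsto\sin ux-ux$ is at most $2u^\beta J^{\beta-1}$ in absolute value on $[-J,J]$. Hence the localized hypotheses of [7] give (S) with $H=H'=1/2$.

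## 3 Initial estimators

Fix an integer $N\ge(2-\rho)/(1-\rho)$. For a frequency $u\ge1$ and an integer $\ell\ge1$, set
$$\xi_i(u)=\frac1\ell\sum_{j=1}^{\ell}\Big(1-\cos\big(u(\Delta_iX-\Delta_{i+j}X)\big)\Big),\qquad \eta_i(u)=\sum_{k=1}^N\frac1k\prod_{j=0}^{k-1}\xi_{i+j(\ell+1)}(u).$$
Our $u$ corresponds to $u/\sqrt{\Delta_n}$ in [6, 7], where the differencing of increments comes from. Averaging over $\ell$ lags removes the loss of variance that differencing causes.

The conditional mean of $\xi_i$ is close to $1-e^{-2\Delta R_t(u)}$. The variable $\eta_i$ inverts this relation through the series of $-\log(1-x)$, with powers replaced by products over disjoint windows, as in multipower variations [1].

With $n'=n-N(\ell+1)+1$ and $\varphi(y)=6y(1-y)$, define
$$\check C(u)=\frac1{u^2}\sum_{i=1}^{n'}\eta_i(u),\qquad \widehat C(u)=\int_1^2\check C(yu)\,\varphi(y-1)\,dy.\tag{3.1}$$
Averaging over frequencies is familiar from spectral estimation [2]. It is needed here because the remainder in (2.2) may oscillate. Put $r'=\beta/(1+\beta-r)$, so that $r<r'<1$.

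**Theorem 2.** *Let $X\in\mathcal S(H,H')$, $1\le u\le\sqrt n/2$ and $N(\ell+1)\le n$. Then*
$$\widehat C(u)=C+Z_n+\sum_{m=1}^MB_mu^{\beta_m-2}+e(u),$$
*where the variables $B_m$ and $Z_n$ do not depend on $u$, $\mathbb E(Z_n^2)\le K/n$, and*
$$\mathbb E|e(u)|\le K\ell\Big(u^{\rho-2}+\Delta^{\frac12+H'}u^{\beta-1}+\Delta^{1+2H}u^{2\beta-2}+\Delta u+\sqrt\Delta\,u^{r'-1}+(\Delta u^2)^N\Big).\tag{3.2}$$
*The constant $K$ depends only on $\beta,r,M,\Gamma,N$. If $\ell=\ell_n\to\infty$, then $\sqrt n\,Z_n$ converges stably in law to a variable $Z$ which, given $\mathcal F$, is centered Gaussian with variance $2\int_0^1c_t^2dt$.*

The last three terms in (3.2) will be negligible. The second comes from the correlation between the skewness and the current increment. The third comes from the difference in skewness between the two increments being subtracted. Both increase with $u$, so irregular skewness forces the use of low frequencies.

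## 4 Optimal estimators

Balancing the first term of (3.2) against the second and the third gives
$$\gamma_1=\frac{(1+2H')(2-\rho)}{2(1+\beta-\rho)},\qquad \gamma_2=\frac{(1+2H)(2-\rho)}{2\beta-\rho},\qquad \gamma=\frac12\wedge\gamma_1\wedge\gamma_2.\tag{4.1}$$

### 4.1 De-biasing

The powers $u^{\beta_m-2}$ must be removed uniformly in the unknown indices and intensities. We use a constrained form of Shanks' transformation [12]. For a polynomial $P(x)=\sum_kP_kx^k$ and a finite sequence $y$, write $(Py)_j=\sum_kP_ky_{j+k}$.

*Step 1.* Compute $y_j=\widehat C(2^ju)$ for $0\le j\le2M$.

*Step 2.* For $q\in[0,2^{\beta-2}]^M$, let $P_q(x)=\prod_m(x-q_m)/(1-q_m)$. Choose a measurable minimizer $\widehat q$ of $\max_{1\le j\le M}|(P_qy)_j-(P_qy)_0|$.

*Step 3.* Set $\widetilde C(u)=(P_{\widehat q}\,y)_0$.

For $M=1$, and without the constraint on $q$, this is the correction used in [6].

**Theorem 3.** *Take $\ell=1$ and $u_n=n^{\gamma/(2-\rho)}$. For all large $n$,*
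$$\sup_{X\in\mathcal S(H,H')}\mathbb E\big|\widetilde C(u_n)-C\big|\le Kn^{-\gamma}.$$

Since $H$ and $H'$ are usually unknown, we also select the frequency by Lepskii's rule [8]. Take $\ell=\lceil\log n\rceil$ and $u_n^*=n^{1/(4-2\rho)}(\log n)^4$. Let $\mathcal U_n=\{2^{-j}u_n^*:j\ge0\}\cap[1,\infty)$, and let $\widehat u_n$ be the largest $u\in\mathcal U_n$ such that
$$|\widetilde C(u)-\widetilde C(u')|\le2(\log n)^3\,u'^{\,\rho-2}\quad\text{for all }u'\in\mathcal U_n\text{ with }u'\le u.$$
This rule uses only the bounds $\beta$, $r$ and $M$.

**Theorem 4.** *We have $\widetilde C(\widehat u_n)-C=O_{\mathbb P}(n^{-\gamma}(\log n)^3)$, uniformly over $\mathcal S(H,H')$. If $\gamma_1\wedge\gamma_2>1/2$, then for each $X\in\mathcal S(H,H')$ the variables $\sqrt n\,(\widetilde C(\widehat u_n)-C)$ converge stably in law to $Z$.*

### 4.2 Lower bounds

Let $\mathcal S_0(H,H')$ be the set of martingales in $\mathcal S(H,H')$ with deterministic volatility such that, for all $t$ and all $x>0$,
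$$\overline F_t(x)=x^{-\beta}\ \text{ if } r\le\beta/2,\qquad |\overline F_t(x)-x^{-\beta}|\le x^{-r}\ \text{ if }r>\beta/2.$$
In this subclass there is a single index, and both the index and the intensity are known. An estimator $T_n$ is any measurable function of $(X_{i\Delta})_{0\le i\le n}$.

**Theorem 5.** *There is $\kappa>0$ such that, for all large $n$ and every estimator $T_n$,*
$$\sup_{X\in\mathcal S_0(H,H')}\mathbb P\big(|T_n-C|>\kappa n^{-\gamma}\big)\ge\frac38.$$
*The supremum may be restricted to processes with constant volatility. If $H'=1/2$, it may be further restricted to processes with independent increments.*

Theorems 3 and 5 show that $n^{-\gamma}$ is the minimax rate, with no logarithmic factor. It is parametric exactly when
$$H'\ge\frac{\beta-1}{4-2\rho}\qquad\text{and}\qquad H\ge\frac{2\beta+\rho-4}{8-4\rho}.\tag{4.2}$$
Theorem 4 gives efficiency when both inequalities are strict. The table in the introduction is the case $\rho=\beta/2$, since $\gamma_1<\gamma_2$ when $H=H'$, and $\gamma_1>1/2$ when $H'=1/2$.

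The limit theorems of [7] concern one fixed process, so a minimax bound alone would not show that their hypotheses are needed. The next result fills this gap.

**Theorem 6.** *Assume $\gamma<1/2$. For any estimators $T_n$ and any positive numbers $w_n=o(n^{-\gamma})$, there is a single $X\in\mathcal S_0(H,H')$, with Lipschitz volatility, such that*
$$\limsup_n\mathbb P(|T_n-C|>w_n)\ge\frac38.$$

**Remark 7.** (i) Take $r=H=H'=0$ and $\sqrt n\,w_n\to\infty$. The process built for Theorem 6 has a bounded drift which is conditionally $1/2$-Hölder in mean square, and its jump coefficient has a deterministic absolute value. It satisfies all hypotheses of Theorems 3 and 4 of [7], with $M=1$, except the time regularity of $\delta/J$. That condition therefore cannot be dropped, whatever estimator is used.

(ii) The index $8/5$ also limits the method of [3], where the jump coefficient is an Itô process. By (4.2), when $r\le\beta/2$ it is the index beyond which even a deterministic skewness must have some time regularity.

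(iii) In our lower bounds the probability of an upward jump depends on the size of the jump, as (2.2) permits. We make no optimality claim for narrower models where it does not.

## 5 Proofs

Below, $K$ is a constant which may change from line to line and depends only on $\beta,r,M,\Gamma,N$ (and, in Sections 5.3 and 5.4, on $H,H'$). We put $I_i=((i-1)\Delta,i\Delta]$ and $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_{(i-1)\Delta})$.

### 5.1 Estimates

**Lemma 8.** *Under (A), for $u\ge1$,*
$$0\le R_t(u)-\frac{c_tu^2}2\le Ku^\beta,\qquad|S_t(u)|\le Ku^\beta,\qquad\|R_t(u)-R_s(u)\|_2\le K\big(u^2|t-s|^{1/2}+u^{r'}\big).$$

*Proof.* We have $\overline F_t(x)\le Kx^{-\beta}$ on $(0,1]$. Since $1<\beta<2$, this gives
$$\int_{|x|\le1}(u^2x^2\wedge u|x|)F_t(dx)\le Ku^\beta,\qquad \overline F_t(1)\le K,$$
and the first two claims follow.

For the third we argue as in Lemma 7 of [7]. Let $F'_t$ be the symmetric measure with tail $\sum_ma_t^mx^{-\beta_m}$. Then
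$$\int(1-\cos ux)F'_t(dx)=\sum_m\chi(\beta_m)a_t^mu^{\beta_m},$$
where $\chi(\alpha)=\alpha\int_0^\infty(1-\cos y)y^{-1-\alpha}dy$ is bounded on $(0,\beta]$.

Let $\zeta\in(0,1]$. Replacing $x$ by $|x|\wedge\zeta$ changes the integrals of $1-\cos ux$ against $F_t$ and $F'_t$ by at most $K\zeta^{-\beta}$. After this replacement their difference is $\int_0^\zeta u\sin(ux)(\overline F_t-\overline F{}'_t)(x)\,dx$, which is $O(u\zeta^{1-r})$ by (2.2). With $\zeta=u^{-1/(1+\beta-r)}$, both errors are $O(u^{r'})$. Now use (2.1). $\square$

In particular (2.3) and (2.4) hold, with $K$ in place of $\Gamma$, also when the exponent is $0$.

Fix $u\in[1,\sqrt n]$, drop it from the notation, and set
$$v=u\sqrt\Delta\le1,\qquad d=u^2\sqrt\Delta+u^{r'}+\Delta^{H'}u^\beta,\qquad\varepsilon=\frac{\sqrt\Delta\,d}u+\Delta^{1+2H}u^{2\beta-2}.$$
Note that $v\Delta d\le v^2\varepsilon$ and $\Delta u\le\varepsilon$.

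By Itô's formula, $e^{\mathrm iuX_t}+\int_0^te^{\mathrm iuX_s}\Psi_s\,ds$ is a bounded martingale. The same holds for $X-X^c$, with the exponent $\Psi_t-c_tu^2/2$. Since $|e^{\mathrm ix}-1|^2=2(1-\cos x)$, Lemma 8 yields, for $t\in I_i$,
$$\mathbb E_i\big|e^{\mathrm iu(X_t-X_{(i-1)\Delta})}-1\big|^2\le Kv^2,\qquad\mathbb E_i\big|e^{\mathrm iu\Delta_i(X-X^c)}-1\big|^2\le K\Delta u^\beta.\tag{5.1}$$
Define
$$x_i=2\Delta R_{(i-1)\Delta},\qquad\pi_i=1-e^{-x_i},\qquad\bar x_i=\frac1\ell\sum_{j=1}^\ell\int_{I_i\cup I_{i+j}}R_t\,dt.$$

**Lemma 9.** *For $i\le n-\ell$ we have $\|\mathbb E_i(\xi_i-\pi_i-\bar x_i+x_i)\|_1\le K\ell v^2\varepsilon$.*

*Proof.* Let $s=(i-1)\Delta$. For $t\ge s$, take a jointly measurable version of $\bar S_t=\mathbb E(S_t\mid\mathcal F_s)$, and put $\bar\Psi_t=R_s-\mathrm i\bar S_t$ and $D_t=\Psi_t-\bar\Psi_t$. By Lemma 8 and (2.4), $\|D_t\|_2\le K\sqrt\ell\,d$ for $t\le s+(\ell+1)\Delta$.

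For $i\le l\le i+\ell$ and $t$ in the closure of $I_l$, let
$$E_t=e^{\mathrm iu(X_t-X_{(l-1)\Delta})},\qquad\Lambda_t=\exp\Big(-\int_t^{l\Delta}\bar\Psi_{t'}\,dt'\Big),\qquad z_l=1-E_{l\Delta},\qquad p_l=1-\Lambda_{(l-1)\Delta}.$$
The process $\Lambda$ is $\mathcal F_s$-measurable, with $|\Lambda_t|\le1$ and $|1-\Lambda_t|\le Kv^2$. Integration by parts for $\Lambda E$ gives
$$\mathbb E_l(z_l)=p_l+\mathbb E_l\Big(\int_{I_l}\Lambda_tE_tD_t\,dt\Big).$$
By (5.1), $\|\Lambda_tE_t-1\|_2\le Kv$ and $\|z_l\|_2\le Kv$. Therefore
$$\|\mathbb E_l(z_l)-p_l\|_2\le K\sqrt\ell\,\Delta d,\qquad\Big\|\mathbb E_l\Big(z_l-p_l-\int_{I_l}D_t\,dt\Big)\Big\|_1\le K\sqrt\ell\,v\Delta d.\tag{5.2}$$
For $l>i$, with $*$ denoting complex conjugation,
$$\mathbb E_i(z_iz_l^*)-p_ip_l^*=\mathbb E_i\big(z_i(\mathbb E_l(z_l)-p_l)^*\big)+(\mathbb E_i(z_i)-p_i)p_l^*.$$
By (5.2) and the Cauchy–Schwarz inequality, this has $L^1$ norm at most $K\sqrt\ell\,v\Delta d$.

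Now $1-\cos(u(\Delta_iX-\Delta_lX))=\operatorname{Re}(z_i+z_l^*-z_iz_l^*)$. Up to an $L^1$ error $K\sqrt\ell\,v\Delta d$, its conditional mean is thus
$$1-e^{-x_i}\cos\vartheta+\mathbb E_i\Big(\int_{I_i\cup I_l}(R_t-R_s)\,dt\Big),\qquad\vartheta=\int_{I_i}\mathbb E_i\big(S_t-S_{t+(l-i)\Delta}\big)\,dt.$$
By (2.3), $\mathbb E(\vartheta^2)\le K\ell\Delta^2(\Delta^{2H}u^{2\beta}+u^{2r})\le K\ell v^2\varepsilon$. Use $1-\cos\vartheta\le\vartheta^2/2$ and average over $l$. $\square$

**Lemma 10.** *For $i\le n'$ we have $\|\mathbb E_i(\eta_i-\bar x_i)\|_1\le K(\ell v^2\varepsilon+v^{2N+2})$.*

*Proof.* Put $i_j=i+j(\ell+1)$ for $0\le j<N$. By Lemmas 8 and 9, $\mathbb E_{i_j}(\xi_{i_j})-\pi_i$ is the sum of two terms. The first is $\pi_{i_j}-\pi_i+\mathbb E_{i_j}(\bar x_{i_j}-x_{i_j})$, with $L^2$ norm at most $K\sqrt\ell\,\Delta d$. The second has $L^1$ norm at most $K\ell v^2\varepsilon$.

For $2\le k\le N$, write
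$$\prod_{j<k}\xi_{i_j}-\pi_i^k=\sum_{j<k}\Big(\pi_i^{k-1-j}\prod_{j'<j}\xi_{i_{j'}}\Big)(\xi_{i_j}-\pi_i).$$
The factor in large parentheses is bounded by $2^N$ and is $\mathcal F_{(i_j-1)\Delta}$-measurable. It contains $\pi_i$ or $\xi_i$, so its $L^2$ norm is at most $Kv$. Hence $\|\mathbb E_i(\prod_{j<k}\xi_{i_j})-\pi_i^k\|_1\le K\ell v^2\varepsilon$.

For $k=1$ use Lemma 9. Finally, $\sum_{k\le N}\pi_i^k/k=x_i+O(v^{2N+2})$, because $0\le x_i\le Kv^2$. $\square$

### 5.2 Proof of Theorem 2

1\) Set
$$Q_i=\frac{u^2}{2\ell}\sum_{j=1}^\ell(\Delta_iX^c-\Delta_{i+j}X^c)^2,\qquad\bar Q_i=\frac{u^2}{2\ell}\sum_{j=1}^\ell\int_{I_i\cup I_{i+j}}c_t\,dt,\qquad V_i=\eta_i-\bar x_i-Q_i+\bar Q_i.$$
Since $\mathbb E_i(Q_i-\bar Q_i)=0$, Lemma 10 bounds $\|\mathbb E_i(V_i)\|_1$.

By (5.1), the inequality $|1-\cos x-x^2/2|\le x^4$ and the Burkholder–Davis–Gundy inequality,
$$\mathbb E_i\big((\xi_i-Q_i)^2\big)\le K(\Delta u^\beta+v^8),\qquad\mathbb E_i(\xi_i^2)\le K(\Delta u^\beta+v^4).$$
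Moreover $|\eta_i-\xi_i|\le K\xi_i\xi_{i+\ell+1}$ and $|\bar x_i-\bar Q_i|\le K\Delta u^\beta$. Successive conditioning gives $\mathbb E(V_i^2)\le K(\Delta u^\beta+v^8)$.

The variables $V_i-\mathbb E_i(V_i)$ are orthogonal when their indices differ by at least $N(\ell+1)$. Consequently
$$\frac1{u^2}\,\mathbb E\Big|\sum_{i\le n'}V_i\Big|\le K\big(\ell\varepsilon+v^{2N}\big)+K\sqrt\ell\,\big(u^{\beta/2-2}+v^2\sqrt\Delta\big).\tag{5.3}$$

2\) Define
$$Z_n=\sum_{i=1}^n(\Delta_iX^c)^2-C-\frac1\ell\sum_{i\le n'}\sum_{j=1}^\ell\Delta_iX^c\,\Delta_{i+j}X^c.$$
In $\sum_{i\le n'}\bar x_i$, each interval $I_l$ has total weight $2$, except for at most $K\ell$ intervals whose weight lies in $[0,2]$. The same count applies to $\sum_{i\le n'}(Q_i-\bar Q_i)$. With (5.3) we obtain
$$\mathbb E\Big|\check C(u)-\frac2{u^2}\int_0^1R_t(u)\,dt-Z_n\Big|\le K\ell\big(u^{\beta/2-2}+\varepsilon+v^{2N}\big).\tag{5.4}$$

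The last term of $Z_n$ is a sum of martingale differences when ordered by $i+j$, and its second moment is at most $K\Delta/\ell$. The remaining part is the error of the realized variance of $X^c$. Its second moment is at most $K\Delta$. After multiplication by $\sqrt n$ it converges stably to $Z$, by the central limit theorem for the realized variance of a continuous Itô martingale with bounded volatility [4, Theorem 5.4.2]. This proves the claims about $Z_n$.

3\) Let $g(x)=2\int_1^2y^{-1}\sin(yx)\varphi(y-1)\,dy$. Since $\varphi(0)=\varphi(1)=0$, two integrations by parts give $|g(x)|\le K(x\wedge x^{-2})$ for $x>0$. By Fubini's theorem,
$$\int_1^2\frac{2R_t(yu)}{(yu)^2}\,\varphi(y-1)\,dy=c_t+\frac1{u^2}\int_0^\infty g(x)\,\overline F_t(x/u)\,dx.$$
For all $x>0$ we have $|\overline F_t(x)-\sum_ma_t^mx^{-\beta_m}|\le K(1+x^{-r})$. The last display therefore equals
$$c_t+\sum_ma_t^mu^{\beta_m-2}\int_0^\infty g(x)x^{-\beta_m}dx+O(u^{r-2}).$$
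Apply (5.4) at the frequency $yu$ and integrate over $y$. This gives (3.2), with $B_m=\int_0^1a_t^mdt\int_0^\infty g(x)x^{-\beta_m}dx$. $\square$

### 5.3 Proofs for the de-biased estimators

**Lemma 11.** *Suppose $y_j=A+\sum_mA_mq_m^j+e_j$ for $0\le j\le2M$, where $q\in[0,2^{\beta-2}]^M$. Then $|(P_{\widehat q}\,y)_0-A|\le K\max_j|e_j|$.*

*Proof.* Let $e=\max_j|e_j|$. The coefficients of $P_q$ and of $P_{\widehat q}$ are bounded by $K$ and sum to $1$. Since $P_q(q_m)=0$, we have $(P_qy)_j=A+O(e)$ for $0\le j\le M$. By minimality, $(P_{\widehat q}\,y)_j=(P_{\widehat q}\,y)_0+O(e)$ for $0\le j\le M$. The two filters commute, so
$$(P_{\widehat q}\,y)_0+O(e)=\big(P_q(P_{\widehat q}\,y)\big)_0=\big(P_{\widehat q}(P_qy)\big)_0=A+O(e).\qquad\square$$

**Proof of Theorems 3 and 4.** Divide each of the last five terms in (3.2) by $u^{\rho-2}$. All five ratios increase with $u$. The first two equal $1$ at $u=n^{\gamma_1/(2-\rho)}$ and at $u=n^{\gamma_2/(2-\rho)}$ respectively. The other three tend to $0$ at $u=u_n^*$, because $\rho<1$, $r'<1$ and $N(1-\rho)\ge2-\rho$.

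Let $\bar u_n=u_n^*\wedge n^{(\gamma_1\wedge\gamma_2)/(2-\rho)}$. Apply Theorem 2 at the frequencies $2^ju$, and Lemma 11 with $q_m=2^{\beta_m-2}$ and $A=C+Z_n$. For large $n$ this gives
$$\mathbb E\big|\widetilde C(u)-C-Z_n\big|\le K\ell u^{\rho-2},\qquad1\le u\le\bar u_n.\tag{5.5}$$
Theorem 3 follows at once.

For Theorem 4, let $u_n^\circ$ be the largest point of $\mathcal U_n$ not exceeding $\bar u_n$, so that $u_n^\circ\ge\bar u_n/2$. The set $\mathcal U_n$ has $O(\log n)$ points. By (5.5) and Markov's inequality, with probability at least $1-K/\log n$,
$$|\widetilde C(u)-C-Z_n|\le(\log n)^3u^{\rho-2}\quad\text{for all }u\in\mathcal U_n\text{ with }u\le u_n^\circ.$$
On this event $\widehat u_n\ge u_n^\circ$, and hence
$$|\widetilde C(\widehat u_n)-C-Z_n|\le3(\log n)^3(u_n^\circ)^{\rho-2}\le K(\log n)^3n^{-\gamma}.$$
If $\gamma_1\wedge\gamma_2>1/2$, then $u_n^\circ=u_n^*$ for large $n$, and the middle term is at most $3n^{-1/2}/\log n$. The stable convergence now follows from Theorem 2. $\square$

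### 5.4 Proofs of the lower bounds

The auxiliary notation of Sections 5.1–5.3 is no longer in force. Let $f(x)=\frac\beta2|x|^{-1-\beta}$, and let $L$ be the symmetric stable process with Lévy density $f$. Its tail is $x^{-\beta}$ and its exponent is $\chi(\beta)|u|^\beta$.

When $\gamma<1/2$ we distinguish two cases.

- In *Case 1*, $\gamma=\gamma_1$, and we put $H_*=H'$. The signs will react to the Brownian motion.
- In *Case 2*, $\gamma=\gamma_2<\gamma_1$, and we put $H_*=H$. The skewness will be drawn at time $0$. The idea that an erratic mean can pass for variance comes from nonparametric regression [13].

**Proposition 12.** *Assume $\gamma<1/2$. There is $\theta\in(0,1)$ such that the following holds for all large $n$, with $\delta_n=\theta n^{-\gamma}$. For every Borel function $\sigma:[0,1]\to[1-\delta_n,1]$ there are martingales $X'$ and $X''$, null at $0$, made of independent pieces on the intervals $I_i$ and with Lévy densities at most $2f$, such that:*

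*(a) $X'$ has volatility $\sigma$ and $\overline F_t(x)=x^{-\beta}$. Its drift and skewness vanish at the times $i\Delta$, $|b_t|\le1$, and for $s\le t$,*
$$\mathbb E\big(|S_t(u)-S_s(u)|^2\mid\mathcal F_s\big)\le\tfrac14(t-s)^{2H_*}u^{2\beta},\qquad\mathbb E\big(|b_t-b_s|^2\mid\mathcal F_s\big)\le t-s.$$
*In Case 2 its characteristics are $\mathcal F_0$-measurable.*

*(b) $X''$ has independent increments, volatility $1$ and symmetric Lévy measures, with $|\overline F_t(x)-x^{-\beta}|\le x^{-r}$. If $r\le\beta/2$, then $X''=W+L$.*

*(c) The laws of $(\Delta_iX')_{i\le n}$ and $(\Delta_iX'')_{i\le n}$ are at total variation distance at most $1/4$.*

*Proof.* Put $h=\Delta^{\gamma/(2-\rho)}$ and $\nu=\sqrt\Delta/h$. Then $\delta_n=\theta h^{2-\rho}$ and $\nu\le\Delta^{(1-\rho)/(4-2\rho)}$. By (4.1),
$$h^{1+\beta-\rho}=\Delta^{1/2+H'}\ \text{ in Case 1},\qquad h^{2\beta-\rho}=\Delta^{1+2H}\ \text{ in Case 2}.\tag{5.6}$$
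No constant below depends on $\theta$, $\sigma$ or $i$.

1\) *Bounded perturbations with arbitrary mean.* Fix an odd real $C^\infty$ function $\psi$ supported in $[-1,1]$, with $\psi'(0)=-1$. Let $k$ be the odd Schwartz function with $\int\sin(wx)k(x)\,dx=\psi(w)$. For $y\in\mathbb R$, set
$$\lambda(y)=(1+y^2)^{\frac1{2(\beta-1)}},\qquad k_y(x)=\frac y{\sqrt{1+y^2}}\,\lambda(y)^{1+\beta}\,k(\lambda(y)x).$$
A change of variables gives
$$\int\sin(wx)k_y(x)\,dx=y\lambda(y)\,\psi\Big(\frac w{\lambda(y)}\Big),\qquad\int xk_y(x)\,dx=-y.\tag{5.7}$$
Since $\lambda\ge1$ and $\lambda'/\lambda$ is bounded, for every $p\ge0$ we have
$$|k_y(x)|+|\partial_yk_y(x)|\le K_p|x|^{-1-\beta-p}\quad\text{for all }y.\tag{5.8}$$
So $k_y/f$ is bounded uniformly in $y$, although the first moment of $k_y$ is arbitrary. This is where infinite variation is used.

2\) *Construction of $X'$.* For $t\in I_i$, write $\bar t=t/\Delta-(i-1)$. In Case 1, let $Y_t=(W_t-W_{(i-1)\Delta})/\sqrt\Delta$. In Case 2, let $Y_t=\mathcal N_i$, where the $\mathcal N_i$ are independent $\mathcal F_0$-measurable standard normal variables. Consider the centered Gaussian variable
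$$U=\int_{I_i}\sigma_t\,dW_t+\frac\mu{\sqrt\Delta}\int_{I_i}\varphi(\bar t)Y_t\,dt,$$
and choose $\mu=\mu_i\ge0$ so that $\operatorname{Var}U=\Delta$.

In Case 1, $\operatorname{Var}U=\int_{I_i}(\sigma_t+\mu\Phi(\bar t))^2dt$, where $\Phi(x)=\int_x^1\varphi$ has integral $1/2$. This variance is at most $\Delta$ for $\mu=0$ and at least $\Delta$ for $\mu=2\delta_n$, so we can take $\mu\le2\delta_n$. In Case 2, $\operatorname{Var}U=\int_{I_i}\sigma_t^2dt+\mu^2\Delta$, so $\mu\le\sqrt{2\delta_n}$.

Let $\alpha=\mu h^{\beta-1}/\sqrt\Delta$. By (5.6), $\alpha\le2\sqrt\theta\,\Delta^{H_*}$ in both cases. Define the odd function
$$\widetilde f_t(x)=\alpha\,\varphi(\bar t)\,h^{-1-\beta}\,k_{Y_t}(x/h).$$
By (5.8), $|\widetilde f_t|\le f$ when $\theta$ is small.

Take a Poisson measure on $[0,1]\times(0,\infty)\times[0,1]$ with intensity $dt\,\beta z^{-1-\beta}dz\,dz'$, independent of $W$ and of the $\mathcal N_i$. Each of its points $(t,z,z')$ produces a jump at time $t$, equal to $z$ if $2z'\le1+\widetilde f_t(z)/f(z)$ and to $-z$ otherwise. Let $X'$ be $\int\sigma\,dW$ plus the compensated sum of all these jumps. Its spot Lévy density is $f+\widetilde f_t$. Hence $\overline F_t(x)=x^{-\beta}$, and
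$$S_t(u)=\int(\sin ux-ux)\widetilde f_t(x)\,dx,\qquad b_t=-\int_{|x|>1}x\widetilde f_t(x)\,dx.$$
Both vanish at the grid points, and $|b_t|\le K\alpha$.

For $s\le t$ in the closure of $I_i$, (5.8) gives
$$|\widetilde f_t(x)-\widetilde f_s(x)|\le K_p\,\alpha h^p|x|^{-1-\beta-p}\Big(\frac{t-s}\Delta+|Y_t-Y_s|\Big).$$
Given $\mathcal F_s$, the last factor has second moment at most $4(t-s)/\Delta$, which is at most $4((t-s)/\Delta)^{2H_*}$.

For $S$, take $p=0$ and use $\int|\sin ux-ux|\,|x|^{-1-\beta}dx=Ku^\beta$. For $b$, take $p$ with $h^p\le\sqrt\Delta$. This gives the bounds in (a) within each interval, with an extra factor $K\theta$. Since $S$ and $b$ vanish at the grid points, the bounds extend to all $s\le t$. So (a) holds for small $\theta$.

3\) *The law of one increment.* Given $W$ and the $\mathcal N_i$, the jump measure of $X'$ is Poisson. By (5.7), the conditional characteristic function of $\Delta_iX'$ is
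$$\exp\big(-\Delta\chi(\beta)|u|^\beta+\mathrm iuU+\mathrm iA(uh)\big),$$
where
$$A(w)=\frac\tau\Delta\int_{I_i}\varphi(\bar t)\,Y_t\,\lambda(Y_t)\,\psi\Big(\frac w{\lambda(Y_t)}\Big)dt,\qquad\tau=\mu\nu.$$

Let $\Omega_i=\{\sup_{t\in I_i}|Y_t|\le\log n\}$, so that $\sum_i\mathbb P(\Omega_i^c)\le4ne^{-(\log n)^2/2}\to0$. Put $\zeta_i=\Delta_iX'$ on $\Omega_i$ and $\zeta_i=U+\Delta_iL$ on $\Omega_i^c$, with $L$ independent of everything else. The $\zeta_i$ are independent, and with probability tending to $1$ they all coincide with the $\Delta_iX'$.

In Case 1, let $\mathcal N=U/\sqrt\Delta$ and $\varpi=\nu$. In Case 2, let $\mathcal N=\mathcal N_i$ and $\varpi=\mu\nu$. In both cases $\mathcal N$ is standard normal, and
$$\tau\le\varpi\le\nu,\qquad\tau\varpi\le2\delta_n\nu^2.\tag{5.9}$$
The variable $U-\varpi h\mathcal N$ is zero in Case 1. In Case 2 it is Gaussian with variance $\Delta-\varpi^2h^2$, and independent of $\mathcal N$. Since $U$ has the law $N(0,\Delta)$, we get
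$$\mathbb E(e^{\mathrm iu\zeta_i})=e^{-\Delta\chi(\beta)|u|^\beta-\Delta u^2/2}\big(1+G(uh)\big),\tag{5.10}$$
$$G(w)=e^{\varpi^2w^2/2}\,\mathbb E\Big(1_{\Omega_i}e^{\mathrm i\varpi w\mathcal N}\big(e^{\mathrm iA(w)}-1\big)\Big).$$
Changing the signs of $W$ and $\mathcal N_i$ changes those of $\mathcal N$ and $A$, and preserves $\Omega_i$. Thus $G$ is real, and
$$G(w)=-2\,\mathbb E\Big(1_{\Omega_i}\,e^{\varpi^2w^2/2}\,\sin\frac{A(w)}2\,\sin\Big(\varpi w\mathcal N+\frac{A(w)}2\Big)\Big).\tag{5.11}$$
Since $A$ is odd, $G$ is even and $G(0)=0$.

Let $\lambda_*=\sup_{t\in I_i}\lambda(Y_t)$. Its law does not depend on $n$ and has moments of all orders. We have $A(w)=0$ for $|w|\ge\lambda_*$, and $|A^{(j)}|\le K\tau\lambda_*^\beta$ for $0\le j\le3$. For large $n$, $\nu\lambda_*^\beta\le1$ on $\Omega_i$.

Therefore, on $\Omega_i\cap\{|w|\le\lambda_*\}$, the derivatives of orders $0$ to $3$ of the three factors in (5.11) are bounded respectively by
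$$K,\qquad K\tau\lambda_*^\beta,\qquad K\varpi\lambda_*^\beta(1+|\mathcal N|)^3.$$
So $G$ is of class $C^3$ with compact support. By (5.9), for $0\le j\le3$,
$$|G^{(j)}(w)|\le K\tau\varpi\,\mathbb E\big(\lambda_*^{2\beta}(1+|\mathcal N|)^31_{\{\lambda_*\ge|w|\}}\big)\le\frac{K\delta_n\nu^2}{1+w^2}.$$
For large $n$, the function $\bar G=\log(1+G)$ is well defined and satisfies the same bounds.

4\) *The law of $\zeta_i$ is infinitely divisible.* Define the even function
$$g_i(x)=\frac1{2\pi\Delta h}\int\cos(wx/h)\,\bar G(w)\,dw.$$
The direct bound and three integrations by parts, together with $\nu^2=\Delta/h^2$, give
$$|g_i(x)|\le\frac{K\delta_n}{(h+|x|)^3}.\tag{5.12}$$
In particular $|g_i|/f\le K\theta h^{\beta-\rho}\le1$ for small $\theta$.

By Fourier inversion and $\bar G(0)=0$, we have $\bar G(uh)=\Delta\int(\cos ux-1)g_i(x)\,dx$. Now (5.10) shows that $(\zeta_i)$ has exactly the law of the increments of a martingale $X^\circ$ with independent increments, volatility $1$, and symmetric Lévy density $f+g_i$ on $I_i$.

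5\) *Conclusion.* If $r>\beta/2$, take $X''=X^\circ$. Here $\rho=r$, and (5.12) gives
$$\int_{|y|>x}|g_i(y)|\,dy\le K\theta h^{2-r}(h+x)^{-2}\le K\theta x^{-r}.$$
So (b) and (c) hold for small $\theta$ and large $n$.

If $r\le\beta/2$, take $X''=W+L$. The processes $X^\circ$ and $X''$ are the same function of a Brownian motion and an independent Poisson measure, because their symmetric jumps need no compensation.

Two Poisson laws with intensity densities $f_0,f_1$ have Hellinger affinity $\exp(-\frac12\int(\sqrt{f_1}-\sqrt{f_0})^2)$. The squared total variation distance between the laws of $X^\circ$ and $X''$ is therefore at most
$$\sum_i\Delta\int\frac{g_i^2}f\,dx\le K\delta_n^2\int\frac{|x|^{1+\beta}}{(h+|x|)^6}\,dx\le K\delta_n^2h^{\beta-4}=K\theta^2.$$
Again (c) holds for small $\theta$ and large $n$. $\square$

We use the usual two-point inequality. If two laws of the observations are within $1/4$ in total variation, and the corresponding values $C',C''$ differ by more than $2w$, then
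$$\mathbb P'(|T_n-C'|>w)+\mathbb P''(|T_n-C''|>w)\ge\frac34.\tag{5.13}$$

**Proof of Theorem 5.** Suppose $\gamma<1/2$, and apply Proposition 12 with $\sigma\equiv1-\delta_n$. The process $X''$ has zero skewness. For $X'$ in Case 1, property (a) implies both (2.3) and (2.4). In Case 2 it implies (2.3), and the left side of (2.4) is zero. So both processes lie in $\mathcal S_0(H,H')$. Their integrated volatilities differ by at least $\delta_n$, and (5.13) gives the claim with $\kappa=\theta/3$.

If $H'=1/2$, then $\gamma_1>1/2$, so we are in Case 2. Given the $\mathcal N_i$, the process $X'$ has independent increments and still satisfies (a). Its error probability is the average of the conditional ones, which proves the last assertion.

If $\gamma=1/2$, compare $\sqrt c\,W+L$ for $c=1$ and $c=1-\theta/\sqrt n$. The Kullback–Leibler divergence between the two Gaussian samples is at most $K\theta^2$, and adding $L$ does not increase it. So (5.13) applies for small $\theta$. $\square$

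**Proof of Theorem 6.** Let $J_k=(2^{-k},2^{1-k}]$ for $k\ge1$, and let $\phi_k$ be the tent function of height $1$ on $J_k$. Choose increasing integers $n_k$, each a multiple of $2^k$, so large that Proposition 12 applies and
$$2^{k+2}\delta_{n_k}\le1,\qquad2^{-k-1}\delta_{n_k}>2w_{n_k}.$$
Apply the proposition with $n=n_k$ and $\sigma=1-\delta_{n_k}\phi_k$, independently for each $k$. Call the resulting processes $X^{k,1}=X'$ and $X^{k,0}=X''$.

For $\iota\in\{0,1\}^{\mathbb N}$, set
$$X^\iota_t=\sum_k\int_0^t1_{J_k}(s)\,dX_s^{k,\iota_k}.$$
This defines an Itô semimartingale and a martingale, since all volatilities are at most $1$ and all Lévy densities at most $2f$. Its volatility and its spot variance are $1$-Lipschitz. Its drift and skewness vanish at the endpoints of each $J_k$, so the inequalities in (a) hold on $[0,1]$ with their right sides multiplied by $4$. Hence $X^\iota\in\mathcal S_0(H,H')$.

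Let $p_k(\iota)$ be the probability that $|T_{n_k}-C|>w_{n_k}$ when $X=X^\iota$. The endpoints of $J_k$ are observation times for $n=n_k$. The increments inside $J_k$ are independent of those outside, whose law does not depend on $\iota_k$. Changing $\iota_k$ therefore moves the law of the observations by at most $1/4$ in total variation, while it moves $C$ by more than $2w_{n_k}$.

Let $\Pi$ be the law of a sequence of independent fair bits. By (5.13), $\int p_k\,d\Pi\ge3/8$ for every $k$. Fatou's lemma, applied to $1-p_k$, gives $\int\limsup_kp_k\,d\Pi\ge3/8$. Hence $\limsup_kp_k(\iota)\ge3/8$ for some $\iota$. $\square$
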